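# Minimum-Correction Second-Moment Matching: A Short Proof from One Eigenbasis

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $U$ be a real matrix of full column rank and let $\tilde P$ be SPD (symmetric positive definite). Among the matrices $\tilde U$ with $\tilde U^T\tilde U=\tilde P$, the closest to $U$ in the Frobenius norm is known to be unique and to be an explicit SPD transform of $U$. We give a short, self-contained proof, including both closed forms of the transform and the minimum value. It rests on the fact that $\tilde UU^T$ has the same Gram matrix for every feasible $\tilde U$. In an eigenbasis of that matrix, optimality says only that a diagonal entry cannot exceed the length of its column. This step needs no calculus, singular value decomposition, change of variables, matrix inverse or prior knowledge of the optimizer. It also yields all minimizers for finitely many, possibly dependent, vectors in a real Hilbert space, for any positive semidefinite $\tilde P$ whose rank is at most the dimension of the space.

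## 1 Introduction

The inner products between the columns of a real matrix $U\in\mathcal M_{m\times n}$ form its second-moment matrix $P=U^TU$. Orthonormalizing a basis and imposing a covariance on an ensemble both call for changing $P$ to a target $\tilde P$ while moving $U$ as little as possible. This is the problem

$$
\underset{\tilde U\in\mathcal M_{m\times n}:\ \tilde U^T\tilde U=\tilde P}{\arg\min}\ \|\tilde U-U\|_F^2 . \tag{1.1}
$$

We call $\tilde U$ feasible if it satisfies the constraint. For a semi-SPD (symmetric positive semidefinite) matrix $X$, we write $X^{1/2}$ for its semi-SPD square root, and $\sqrt X$ for any square matrix with $\sqrt X^T\sqrt X=X$. The symbol $\operatorname{tr}(P\tilde P)^{1/2}$ denotes the sum of the square roots of the eigenvalues of $P\tilde P$. The main proof assumes only the spectral theorem and the resulting existence and uniqueness of $X^{1/2}$ (Horn and Johnson, 2013, thm. 7.2.6).

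The main theorem of Lin (2020, thm. 2.1), see also Lin and Lermusiaux (2021), solves (1.1) when $P$ and $\tilde P$ are SPD. The unique minimizer is $UA_*$, where $A_*$ is the SPD solution of $APA=\tilde P$. Lin's proof uses Lagrange multipliers, following Ott et al. (2004). For random vectors the result goes back to Dowson and Landau (1982) and Olkin and Pukelsheim (1982).

Two shorter routes are known. One reduces (1.1) to the orthogonal Procrustes problem (Schönemann, 1966; Eldar, 2002; Bhatia et al., 2019, thm. 1). The other constructs $A_*$ first and then applies the Cauchy–Schwarz inequality in coordinates built from it (Lin, 2020, proof of thm. 2.6; see also Bhatia et al., 2019, thm. 2, and Alfonsi and Jourdain, 2025).

We avoid both preparations by examining the product $\tilde UU^T$ directly. The ingredients are classical:

- Our inequality is the textbook bound $\operatorname{tr}M\le\operatorname{tr}(M^TM)^{1/2}$, which we prove in place. Eldar and Forney (2001) argue vector by vector in a similar way for $\tilde P=I$, using singular vectors.
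- The optimality condition, that $\tilde UU^T$ be semi-SPD, is the parallelity condition of Uhlmann (1986).
- Solving $APA=\tilde P$ by a congruence is standard in the theory of matrix geometric means.

The closest observation we know is that of Yun and Zemel (2025, after def. 3.1). For a linear transport map, they use a constant Gram matrix of the same kind to restate optimality, which they define through the known optimal value. Our contribution is to make this identity the whole proof, by applying it to every feasible $\tilde U$ with the rectangular $U$ itself serving as a square root of $P$.

Section 2.1 contains the complete proof of the main theorem, and section 2.2 compares it with the earlier ones. Sections 2.3 and 2.4 carry the argument over to Hilbert spaces and to deficient ranks. Section 3 concludes.

## 2 Theory of Second-Moment Matching through the Product $\tilde UU^T$

### 2.1 Derivation of the Global Optimizer

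Let $U$ have full column rank and let $\tilde P$ be SPD. For feasible $\tilde U$,

$$
\|\tilde U-U\|_F^2=\operatorname{tr}(P+\tilde P)-2\operatorname{tr}(\tilde UU^T), \tag{2.1}
$$

so we have to maximize $\operatorname{tr}(\tilde UU^T)$.

**Step 1 (The bound).** Put $K=(U\tilde PU^T)^{1/2}$, and take an orthonormal basis $q_1,\dots,q_m$ with $Kq_i=\sigma_iq_i$. For every feasible $\tilde U$,

$$
\|\tilde UU^Tq_i\|^2=q_i^TU\tilde PU^Tq_i=\sigma_i^2 .
$$

The component of a vector of length $\sigma_i$ along $q_i$ is at most $\sigma_i$, with equality exactly when the vector is $\sigma_iq_i$. Summing over $i$ gives

$$
\operatorname{tr}(\tilde UU^T)\le\operatorname{tr}K,\qquad\text{with equality if and only if}\quad \tilde UU^T=K. \tag{2.2}
$$

**Step 2 (The equality case).** Let $A$ be SPD and let $L$ be any matrix with $L^TL=P$. Then $LAL^T$ is semi-SPD and its square is $L(APA)L^T$. Since $L$ has a left inverse and semi-SPD square roots are unique,

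$$
APA=\tilde P\iff LAL^T=(L\tilde PL^T)^{1/2}. \tag{2.3}
$$

We use this equivalence three times.

(a) For $L=\sqrt P$, which is invertible, the equation on the right has exactly one solution $A_*$, and it is SPD. So $A_*$ is the only SPD matrix with $A_*PA_*=\tilde P$, that is, the only one that makes $UA_*$ feasible.

(b) For $L=U$ we get $K=UA_*U^T$. The equality condition in (2.2) thus reads $\tilde UU^T=UA_*U^T$, or $\tilde U=UA_*$. Hence $UA_*$ is the unique minimizer.

(c) Since $A_*^{-1}\tilde PA_*^{-1}=P$, we may exchange $P$ and $\tilde P$ in (2.3) to get

$$
\sqrt{\tilde P}\,A_*^{-1}\sqrt{\tilde P}^{\,T}=\Big(\sqrt{\tilde P}\,P\sqrt{\tilde P}^{\,T}\Big)^{1/2}.
$$

This is a second formula for $A_*$. The trace of its left side is $\operatorname{tr}(A_*^{-1}\tilde P)=\operatorname{tr}(PA_*)=\operatorname{tr}K$. The trace of its right side is $\operatorname{tr}(P\tilde P)^{1/2}$, because $\sqrt{\tilde P}$ conjugates $P\tilde P$ to the matrix in parentheses.

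Together with (2.1), this proves the theorem in full.

**Theorem 2.1 (Full-rank second-moment matching; Lin, 2020, thm. 2.1).** *Let $U\in\mathcal M_{m\times n}$ have full column rank, let $P=U^TU$, and let $\tilde P$ be SPD. Exactly one SPD matrix $A_*$ satisfies $A_*PA_*=\tilde P$. For any choice of $\sqrt P$ and $\sqrt{\tilde P}$, it is given by*

$$
A_*=\sqrt P^{\,-1}\Big(\sqrt P\,\tilde P\sqrt P^{\,T}\Big)^{1/2}\sqrt P^{\,-T}
=\sqrt{\tilde P}^{\,T}\Big(\sqrt{\tilde P}\,P\sqrt{\tilde P}^{\,T}\Big)^{-1/2}\sqrt{\tilde P}.
$$

*The unique global minimizer of (1.1) is $UA_*$, and*

$$
\|UA_*-U\|_F^2=\operatorname{tr}(P+\tilde P)-2\operatorname{tr}\Big(\sqrt{\tilde P}\,P\sqrt{\tilde P}^{\,T}\Big)^{1/2}
=\operatorname{tr}(P+\tilde P)-2\operatorname{tr}(P\tilde P)^{1/2}.
$$

### 2.2 Connections to Earlier Proofs

Any proof of theorem 2.1 must produce $A_*$, its formulas and the minimum value. Here all of these follow from the one equivalence (2.3). The proofs differ mainly in what they set up in order to establish optimality.

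| Proof | Set-up for optimality |
|---|---|
| Lagrange multipliers | Compactness, matrix gradients, and a description of all critical points |
| Procrustes reduction | A factorization of $\tilde P$, the substitution $\tilde U=Q\sqrt{\tilde P}$, and a singular value or polar decomposition of $U\sqrt{\tilde P}^{\,T}$ |
| Rescaled Cauchy–Schwarz | The solution $A_*$, then rescaling by $A_*^{\pm1/2}$ and evaluating the rescaled norms |
| Shared correlation matrix (Alfonsi and Jourdain, 2025) | The solution $A_*$, then an eigenbasis of $A_*$ |
| Step 1 | An eigenbasis of the given matrix $U\tilde PU^T$ |

The usual construction of a singular value decomposition begins by diagonalizing a Gram matrix. Step 1 stops at that point. It needs neither the second family of singular vectors nor a parametrization of the feasible set.

The most compact form of the Cauchy–Schwarz route is the completed square

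$$
\|\tilde U-U\|_F^2-\|UA_*-U\|_F^2=\|(\tilde U-UA_*)A_*^{-1/2}\|_F^2\qquad(\tilde U\text{ feasible}).
$$

Once $A_*$ is available, checking this identity takes about as many lines as step 1, so the gain over it lies in prerequisites and scope. The identity can be written down only after the answer is known, a drawback that Lin (2020, sec. 2.4) points out for this route, and it requires an invertible $A_*$. Step 1 leads to the answer and uses no rank assumption. The next two sections rely on this.

### 2.3 Extension to a Hilbert Space

Let $\mathcal H$ be a real Hilbert space. We identify $u_1,\dots,u_n\in\mathcal H$ with the map $U:\mathbb R^n\to\mathcal H$, $x\mapsto\sum_jx_ju_j$, whose range is $\operatorname{Col}(U)$ and whose adjoint is $U^T$. Then $P=U^TU$ is the Gram matrix, and (1.1) makes sense with $\|\tilde U-U\|_F^2=\sum_j\|\tilde u_j-u_j\|^2$.

The operator $U\tilde PU^T$ maps the finite-dimensional space $\operatorname{Col}(U)$ into itself and vanishes on its orthogonal complement. Define $K$ as its semi-SPD square root on $\operatorname{Col}(U)$, extended by zero, and let the $q_i$ be an orthonormal eigenbasis of $K$ in $\operatorname{Col}(U)$. Expanding each $u_j$ in this basis gives

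$$
\sum_j\langle\tilde u_j,u_j\rangle=\sum_i\langle q_i,\tilde UU^Tq_i\rangle ,
$$

which we take as the meaning of $\operatorname{tr}(\tilde UU^T)$. The operators $\tilde UU^T$, $UAU^T$ and $K$ all vanish on $\operatorname{Col}(U)^\perp$, so each is determined by its values on the $q_i$. Steps 1 and 2 now apply word for word.

**Corollary 2.2 (Hilbert space version; Lin, 2020, thm. 2.6).** *Theorem 2.1 holds with $\mathbb R^m$ replaced by a real Hilbert space, provided that $u_1,\dots,u_n$ are linearly independent and $\tilde P$ is SPD.*

### 2.4 Removing the Rank Assumptions

The bound (2.2) holds for any $U$ and any semi-SPD $\tilde P$, so it remains only to revisit the equality case. The result below covers the problems solved by successive reductions in Lin (2020, thms. 2.7 and 2.8). Yun and Zemel (2025) give a related description for Gaussian measures in terms of a Schur complement, whose role is played here by $\tilde P-W^TW$. We write $K^+$ for the pseudo-inverse of $K$.

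**Theorem 2.3 (Second-moment matching for arbitrary ranks).** *Let $\mathcal H$ be a real Hilbert space and let $U:\mathbb R^n\to\mathcal H$ be linear. Let $\tilde P\in\mathcal M_{n\times n}$ be semi-SPD with $\operatorname{rank}\tilde P\le\dim\mathcal H$. Put $K=(U\tilde PU^T)^{1/2}$ and $W=K^+U\tilde P$.*

1. *The minimum in (1.1) is attained and equals $\operatorname{tr}(P+\tilde P)-2\operatorname{tr}(P\tilde P)^{1/2}$. A feasible $\tilde U$ attains it if and only if $\tilde UU^T=K$.*
2. *The minimizers are exactly the maps $W+N$ with $KN=0$ and $N^TN=\tilde P-W^TW$.*
3. *The minimizer is unique if and only if $\operatorname{Col}(\tilde P)\cap\operatorname{Ker}(U)=\{0\}$.*

*Proof.* (1) The rank condition provides a feasible $\tilde U_0$. The vectors $\tilde U_0U^Tq_i$ have inner products $\langle q_i,K^2q_j\rangle=\sigma_i^2\delta_{ij}$, the same as the vectors $\sigma_iq_i$. Some orthogonal map $Q$ of $\mathcal H$ therefore carries the first family to the second: choose it on their joint finite-dimensional span and extend it by the identity. Then $Q\tilde U_0$ is feasible and gives equality in (2.2).

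For the value, recall that $XY$ and $YX$ have the same nonzero eigenvalues, with multiplicities (Horn and Johnson, 2013, thm. 1.3.22). Regard $U$ as a map into $\operatorname{Col}(U)$ and take $X=U\tilde P$, $Y=U^T$. Then $XY=K^2$ and $YX=P\tilde P$, so $\operatorname{tr}K=\operatorname{tr}(P\tilde P)^{1/2}$.

(2) If $\tilde U$ is a minimizer, then $K=K^T=U\tilde U^T$, so $K\tilde U=U\tilde P$ and $W=K^+K\tilde U$. Thus $W$ and $N=\tilde U-W$ are the orthogonal components of $\tilde U$ in $\operatorname{Col}(K)$ and $\operatorname{Ker}(K)$. This gives both conditions on $N$.

Conversely, suppose $N$ satisfies them. Then $W^TN=0$, so $W+N$ is feasible. Moreover $WU^T=K^+K^2=K$, and hence

$$
(NU^T)^T(NU^T)=U\tilde PU^T-(WU^T)^T(WU^T)=0 .
$$

So $NU^T=0$ and $(W+N)U^T=K$.

(3) If $W+N$ is a minimizer, so is $W-N$. By (2), uniqueness is therefore equivalent to $\tilde P=W^TW$. If this holds, then $U\tilde Py=0$ implies $Wy=0$ and so $\tilde Py=0$, which shows that the intersection is trivial.

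Conversely, let $W+N$ be a minimizer. The columns of $N^TN=\tilde P-\tilde PU^TK^+W$ lie in $\operatorname{Col}(\tilde P)$. They also lie in $\operatorname{Ker}(U)$, because $UN^T=0$. A trivial intersection thus forces $N=0$. $\square$

**Remark 1** If $\operatorname{rank}\tilde P>\dim\mathcal H$, no feasible $\tilde U$ exists, so the rank condition is necessary.

**Remark 2** The map $\tilde U\mapsto-\tilde U$ preserves feasibility and reverses the sign of $\operatorname{tr}(\tilde UU^T)$. By (2.1), the maximizers of the distance are exactly the negatives of the minimizers, which recovers Lin (2020, cor. 2.9).

## 3 Conclusions

The second-moment constraint fixes the length of $\tilde UU^Tq$ for every vector $q$. Applied to the eigenvectors of $U\tilde PU^T$, this shows that whenever (1.1) is feasible, its solutions are the feasible $\tilde U$ that satisfy the linear equation

$$
\tilde UU^T=(U\tilde PU^T)^{1/2}.
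$$

For SPD $P$ and $\tilde P$, solving this equation gives the known optimizer with both of its closed forms. The same equation governs deficient ranks and finite families in a real Hilbert space.

## Bibliography

Alfonsi, A. and Jourdain, B. (2025). Quadratic Wasserstein Distance between Gaussian Laws Revisited with Correlation. arXiv:2506.23742.

Bhatia, R., Jain, T., and Lim, Y. (2019). On the Bures–Wasserstein Distance between Positive Definite Matrices. *Expositiones Mathematicae*, 37(2):165–191.

Dowson, D. C. and Landau, B. V. (1982). The Fréchet Distance between Multivariate Normal Distributions. *Journal of Multivariate Analysis*, 12(3):450–455.

Eldar, Y. C. (2002). Least-Squares Inner Product Shaping. *Linear Algebra and its Applications*, 348:153–174.

Eldar, Y. C. and Forney, G. D., Jr. (2001). On Quantum Detection and the Square-Root Measurement. *IEEE Transactions on Information Theory*, 47(3):858–872.

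Horn, R. A. and Johnson, C. R. (2013). *Matrix Analysis*. Cambridge University Press, 2nd edition.

Lin, J. (2020). Minimum-Correction Second-Moment Matching: Theory, Algorithms and Applications. Master's thesis, Massachusetts Institute of Technology.

Lin, J. and Lermusiaux, P. F. J. (2021). Minimum-Correction Second-Moment Matching: Theory, Algorithms and Applications. *Numerische Mathematik*, 147(3):611–650.

Olkin, I. and Pukelsheim, F. (1982). The Distance between Two Random Vectors with Given Dispersion Matrices. *Linear Algebra and its Applications*, 48:257–263.

Ott, E., Hunt, B. R., Szunyogh, I., Zimin, A. V., Kostelich, E. J., Corazza, M., Kalnay, E., Patil, D. J., and Yorke, J. A. (2004). A Local Ensemble Kalman Filter for Atmospheric Data Assimilation. *Tellus A*, 56(5):415–428.

Schönemann, P. H. (1966). A Generalized Solution of the Orthogonal Procrustes Problem. *Psychometrika*, 31(1):1–10.

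Uhlmann, A. (1986). Parallel Transport and "Quantum Holonomy" along Density Operators. *Reports on Mathematical Physics*, 24(2):229–240.

Yun, H. and Zemel, Y. (2025). Gaussian Optimal Transport Beyond Brenier's Theorem. arXiv:2512.21464.
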